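\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{An Exact Bang-Bang Principle and Existence without Convexity for Time-Optimal Control Problems Governed by Semilinear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study free-time optimal control of a scalar semilinear heat equation with Dirichlet boundary condition and a mixed pointwise constraint. The set of admissible control values is compact, may be nonconvex, and has a parametrization that is locally Lipschitz in the state. We prove that every final state of the convexified system is reached exactly, at the same time, by a control that takes only the smallest and the largest admissible value. We deduce that there is no relaxation gap, whatever the terminal constraint, and that the minimal time is attained for every closed target that the convexified system can reach. For a constant control set, under the usual closedness and coercivity conditions, we also prove existence for every continuous control cost, provided that the nonlinearity is affine or increasing with a power-type modulus. An example shows that this last assumption cannot be omitted.}

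\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge1$, be a bounded connected open set with $C^2$ boundary $\Gamma$. Put $Q_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times[0,T]$, and let $C_0(\Omega)$ be the space of continuous functions on $\bar\Omega$ that vanish on $\Gamma$. Problem $(P)$ asks for $T>0$, $u\in L^\infty(Q_T)$ and $y\in C(\bar Q_T)$ such that
\begin{align}
&J(T,y,u):=\psi_0(T,y(T))+\int_{Q_T}L(x,t,y,u)\,dxdt\to\inf,\label{P1}\\
&y_t-\Delta y+\psi(x,t,y)=u\ \text{ in }Q_T,\quad y=0\ \text{ on }\Sigma_T,\quad y(0)=y_0,\label{P2}\\
&(T,y(T))\in\mathcal T,\label{P3}\\
&a\le g(x,t,y(x,t),u(x,t))\le b\quad\text{a.e. in }Q_T.\label{P4}
\end{align}
The target $\mathcal T\subset[0,\infty)\times C_0(\Omega)$ may be described by finitely many inequalities, or it may prescribe the whole final state. The minimal time problem is the case $J=T$.

Khanh, Kien and R\"osch \cite{KKR} obtained first and second-order optimality conditions for this problem, with a general elliptic operator and finitely many terminal inequalities. Their necessary conditions start from a given solution, and they note that the lack of convexity makes existence difficult. The two-sided constraint \eqref{P4} is one source of this difficulty. For $g=u^2$ and $0<a<b$ it describes a heat source that cannot be throttled below a fixed level, like the engine of a landing rocket. Minimizing controls may then oscillate, and the direct method only solves the problem in which the control set is replaced by its convex hull. The question is whether anything is lost in this replacement.

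For linear ordinary differential equations nothing is lost. This is the bang-bang principle of LaSalle \cite{LaSalle}, together with the existence theorem of Neustadt \cite{Neustadt}. The idea reappears in rocket guidance as lossless convexification \cite{AB}. For nonlinear systems both results fail, and terminal constraints can even make the relaxed infimum strictly smaller than the original one; see \cite{PV}. For the linear heat equation an exact principle can be deduced from the Lyapunov theorem of Knowles \cite{Knowles} and the controllability results of \cite{AEWZ}, but that argument depends on linearity.

For semilinear evolution equations, relaxation theorems such as \cite{Fr} show that the original trajectories are dense in the relaxed ones. Density does not preserve \eqref{P3}. Approximate controllability by on-off controls is studied in \cite{PTZ}. A different line of work shows that \emph{optimal} controls of certain problems with convex control sets are extremal; see \cite{MS,PW,PWZ} for time-optimal problems and \cite{MN} for an approach through second-order conditions. These results do not say that every reachable state can be reached by an extremal control.

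We show that the exact principle holds for the nonlinear equation \eqref{P2}. We assume that the set defined by \eqref{P4} is compact and has a parametrization that is locally Lipschitz in $y$.
\begin{itemize}
\item The original and the convexified system have the same reachable set at every time (Theorem \ref{T1}). No monotonicity, convexity or smallness of $\psi$ is needed.
\item The two problems have the same infimum for every target, without any constraint qualification (Theorem \ref{T2}).
\item Without running cost, and under the usual closedness and coercivity conditions, $(P)$ has a bang-bang solution (Theorem \ref{T3}).
\item For a constant control set, existence persists for every continuous cost $\ell(u)$ if $\psi$ is affine or increasing with a power-type modulus, for instance $\psi=y^3$ (Theorem \ref{T4}).
\end{itemize}
To our knowledge these results are new for semilinear parabolic equations. Unlike \cite{KKR}, we treat only the Laplacian, and we do not cover all the degenerate constraints allowed there.

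The main difficulty is that the final state must be kept exactly, while the set on which a relaxed control has room to move is only measurable. We let the control oscillate on an early part of this set and remove the resulting error on a late part. A Baire category argument then shows that a typical control with a given final state is bang-bang. Category arguments of this type go back to Cellina \cite{Cellina} and De Blasi and Pianigiani \cite{DP}; the use of continuity points follows Kirchheim \cite{Kirchheim}.

The removal of the error rests on observability from measurable sets in the presence of a bounded space-time potential. This was recently established by Zhu \cite{Zhu} for $N=1$ and by Wang and Zhang \cite{WZ} in higher dimensions. We do not claim it as new, but we include a short proof of the precise form that we need. For control costs we use one-signed perturbations, as is customary in nonconvex variational problems with a monotone lower-order term \cite{CP}. Here the source must be supported in a set that may have no interior. We construct such sources whose effect outside a fixed neighborhood of a point is smaller than any power of their scale.

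Section 2 treats the state equation and observability. Section 3 states the main results. Section 4 studies a reduced problem with two modes, and Section 5 contains the proofs of the theorems.

\section{Related results}

\subsection{State equation}

We often omit the arguments $(x,t)$. Solutions are continuous mild solutions that vanish on $\Gamma$. If $G$ is bounded, the solution of $z_t-\Delta z=G$, $z(0)=0$, lies in $W^{2,1}_p(Q_T)$ for every $p<\infty$. Hence $G\mapsto z$ is compact from $L^\infty(Q_T)$ to $C(\bar Q_T)$, and it maps weakly$^*$ convergent sequences to uniformly convergent ones.

Let $\mathcal F$ be the class of functions $f(x,t,y)$, measurable in $(x,t)$, with the following property. For every $M>0$ there is $k_M$ such that, on $Q_M$,
\[
|f(0)|\le k_M,\qquad |f(y_1)-f(y_2)|\le k_M|y_1-y_2|\ \ (|y_i|\le M),\qquad yf(y)\le k_M(1+y^2)\ \ (y\in\R).
\]
We give $\Lambda_T=\{\lambda\in L^\infty(Q_T):0\le\lambda\le1\}$ the weak$^*$ topology. It is compact and metrizable.

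\begin{lemma}\label{Lstate}
Let $f_0,f_1\in\mathcal F$ and $y_0\in C_0(\Omega)$. For each $\lambda\in\Lambda_T$ the problem
\begin{equation}\label{two}
y_t-\Delta y=(1-\lambda)f_0(y)+\lambda f_1(y),\qquad y|_{\Sigma_T}=0,\qquad y(0)=y_0
\end{equation}
has a unique solution $y_\lambda$. The map $\lambda\mapsto y_\lambda$ is continuous from $\Lambda_T$ to $C(\bar Q_T)$. In the supremum norm, the solution is a locally Lipschitz function of $y_0$.
\end{lemma}

\begin{proof}
Comparison gives $|y|\le(1+\|y_0\|_\infty)e^{2k_Tt}$. We may therefore truncate $f_0,f_1$ in $y$ and assume that they are bounded and Lipschitz. Existence, uniqueness and Lipschitz dependence follow from Picard iteration and Gronwall's inequality. If $\lambda_n\to\lambda$, every subsequence of $(y_{\lambda_n})$ has a uniformly convergent subsequence. Its limit solves \eqref{two} and so equals $y_\lambda$.
\end{proof}

\subsection{Observability from measurable sets}

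Fix $S,M>0$. In this subsection $\|\cdot\|$ is an $L^2$ norm, and $\varphi\in C([0,S];L^2(\Omega))$ is a real solution of
\[
\varphi_t-\Delta\varphi=V\varphi\ \text{ in }Q_S,\qquad\varphi|_{\Sigma_S}=0,\qquad\|V\|_\infty\le M.
\]
No constant depends on $V$ or $\varphi$.

\begin{proposition}[cf.\ \cite{WZ,Zhu}]\label{Pobs}
If $E\subset Q_S$ has positive measure, there is $C=C(\Omega,S,M,E)$ such that $\|\varphi(S)\|\le C\int_E|\varphi|\,dxdt$.
\end{proposition}

We use two known estimates. Let $0\le t_1<t_2\le S$ and $\tau=t_2-t_1$. The energy method gives
\begin{equation}\label{energy}
\|\varphi(t_2)\|+\sqrt\tau\,\|\nabla\varphi(t_2)\|\le C\|\varphi(t_1)\|.
\end{equation}
For each ball $B\subset\Omega$ there are $C$ and $\vartheta\in(0,1)$, depending only on $\Omega,B,S,M$, such that
\begin{equation}\label{PWZ}
\|\varphi(t_2)\|\le Ce^{C/\tau}\|\varphi(t_1)\|^{1-\vartheta}\|\varphi(t_2)\|_{L^2(B)}^{\vartheta}.
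\end{equation}
This is proved in \cite[Proposition 2.2]{PW} for convex domains and in \cite{PWZ} for $C^2$ domains.

For a self-adjoint operator $\mathcal H\ge0$ and $0\ne\phi\in D(\mathcal H)$ put
\[
\nu=\frac{\langle\mathcal H\phi,\phi\rangle}{\|\phi\|^2},\qquad W=\frac{\|(\mathcal H-\nu)\phi\|}{\|\phi\|}.
\]
Let $\phi$ be a nonvanishing function in $H^1(I;L^2)\cap L^2(I;D(\mathcal H))$ on an interval $I$, with $\|\phi'+\mathcal H\phi\|\le\kappa\|\phi\|$. Since $\nu'=2\langle(\mathcal H-\nu)\phi,\phi'\rangle/\|\phi\|^2$, we have the inequalities of Agmon and Nirenberg \cite{AN}:
\begin{equation}\label{AN}
\big|(\log\|\phi\|)'+\nu\big|\le\kappa,\qquad \nu'\le-W^2+\kappa^2.
\end{equation}
In the next two lemmas $\mathcal H=-\Delta+|\eta|^2-N$ on $L^2(\R^N)$. Its spectrum is $\{0,2,4,\dots\}$ and its kernel is spanned by $e^{-|\eta|^2/2}$. We write $\mu=\nu+N$. We denote by $\bar\eta$ the mean of $\eta$, and by $D$ the mean of $|\eta-\bar\eta|^2$, for the probability density $\phi^2/\|\phi\|^2$.

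\begin{lemma}\label{Lunc}
Let $\phi\in H^2(\R^N)$ be real, nonzero and compactly supported. If $K\ge1$ and $D\le K$, then
\begin{equation}\label{unc}
\mu\le C_K(1+W)^6,\qquad \nu\le2D-N+C_K\,\mu\,(W+W^2).
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\|\phi\|=1$ and put $P=\|\nabla\phi\|$, $\xi=\eta-\bar\eta$ and $\varrho=(\mathcal H-\nu)\phi$. Then $\mu=P^2+D+|\bar\eta|^2$. Integration by parts gives
\[
\int\varrho\nabla\phi=-\bar\eta,\qquad\int\varrho\,\xi\cdot\nabla\phi=P^2-D,\qquad
\int\varrho|\xi|^2\phi=\int|\xi|^2|\nabla\phi|^2+Y-N-\mu D,
\]
where $Y=\int|\xi|^2|\eta|^2\phi^2$. As $\int|\xi|^4\phi^2\le2Y+2\mu K$, the left side of the third identity is at most $W^2/2+Y+\mu K$. Thus $\int|\xi|^2|\nabla\phi|^2\le3K\mu+W^2$, and the first two identities yield
\[
|\bar\eta|\le WP,\qquad|P^2-D|\le W(3K\mu+W^2)^{1/2}.
\]
The second inequality in \eqref{unc} follows from $\mu=2D+(P^2-D)+|\bar\eta|^2$ and $P^2\le\mu$. Moreover,
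\[
\mu\le K+(1+W^2)P^2\le C_K(1+W)^3(\sqrt\mu+W),
\]
which gives the first.
\end{proof}

\begin{lemma}\label{Lslice}
Let $B=B_R(x_*)$ with $\overline{B_{6R}(x_*)}\subset\Omega$, and let $0<m\le|B|$. There are $n_0$ and $C$ with the following property. If $n\ge n_0$, $1/n\le t\le S$ and $\|\varphi(t-1/n)\|\le e^n\|\varphi(t)\|$, then
\[
\|\varphi(t)\|\le e^{Cn^{5/3}}\int_A|\varphi(x,t)|\,dx\qquad\text{for all measurable }A\subset B\text{ with }|A|\ge m.
\]
\end{lemma}

\begin{proof}
Shift time so that $t=0$, and normalize $\|\varphi(0)\|=1$. By \eqref{energy} and \eqref{PWZ},
\begin{equation}\label{bounds}
\|\varphi(s)\|_{H^1(\Omega)}\le e^{Cn},\qquad\|\varphi(s)\|_{L^2(B)}\ge e^{-Cn}\qquad\Big(-\frac1{2n}\le s\le0\Big).
\end{equation}
Let $v=\chi\varphi$, where $\chi\in C_c^\infty(B_{6R}(x_*))$ equals $1$ on $B_{5R}(x_*)$. Then $v_t-\Delta v=Vv+F$, where $F$ vanishes on $B_{5R}(x_*)$ and $\|F(s)\|\le e^{Cn}$.

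\smallskip\noindent{\bf Step 1.} \emph{Similarity variables.} We use the frequency function of Poon \cite{Poon}. Let $\Theta=1+2l$, with $l\ge1$ to be chosen. For $0\le\theta\le\Theta$ and $x\in\bar B$ put
\[
\sigma(\theta)=\frac{c_0}{n}e^{-4\theta},\qquad
\phi_x(\eta,\theta)=v\big(x+2\sqrt{\sigma(\theta)}\,\eta,\ \sigma(\Theta)-\sigma(\theta)\big)\,e^{-|\eta|^2/2}.
\]
Then $\partial_\theta\phi_x+\mathcal H\phi_x=4\sigma(Vv+F)e^{-|\eta|^2/2}$. The weight $e^{-|x'-x|^2/4\sigma}$ is at least $e^{-R^2/\sigma}$ for $x'\in B$, and at most $e^{-4R^2/\sigma}$ on the support of $F$. By \eqref{bounds} we can thus fix $c_0\le1/2$ so small that \eqref{AN} holds with $\kappa=4(M+1)\sigma$. Note that $\int_0^\Theta(\kappa+\kappa^2)\,d\theta\le C/n$.

Also $e^{-Cn}\le\|\phi_x(\theta)\|\le e^{Cn}$ for $\theta\le1$. Therefore \eqref{AN} gives, with $C$ independent of $l$,
\begin{equation}\label{nu}
\mu(x,\theta)\le Cn\quad(1\le\theta\le\Theta),\qquad\|\phi_x(\Theta)\|\ge e^{-Cn\Theta}.
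\end{equation}
For fixed $\theta$, the function $h(x)=\log\int v^2(x')e^{-|x'-x|^2/4\sigma}dx'$ satisfies $\nabla h=\bar\eta/\sqrt\sigma$ and $\Delta h=(D-N/2)/\sigma$. Since $|\bar\eta|^2\le\mu\le Cn$, the divergence theorem yields
\begin{equation}\label{avg}
\int_B(2D-N)\,dx\le C\sqrt{\sigma n}\le Ce^{-2\theta}\qquad(1\le\theta\le\Theta).
\end{equation}

\smallskip\noindent{\bf Step 2.} \emph{The frequency becomes bounded at most points.} Put
\[
p=\frac m{8|B|},\qquad\epsilon=\frac{pm}{64(N+1)}.
\]
By \eqref{avg} and Chebyshev's inequality, there are $K=K(\epsilon)$ and $G\subset B$ with $|B\setminus G|\le\epsilon$ such that, for $x\in G$, we have $D\le K$ on at least half of $[1,1+l]$.

By \eqref{unc} there are $c,\mu_0>0$, depending on $K$, such that $W^2\ge c\mu^{1/3}$ whenever $D\le K$ and $\mu\ge\mu_0$. Suppose that $x\in G$ and $\mu\ge\mu_0$ throughout $[1,1+l]$. Then
\[
(\mu^{2/3})'\le-\tfrac23c\,1_{\{D\le K\}}+\kappa^2,
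\]
so $cl/3\le Cn^{2/3}$ by \eqref{nu}. We take $l=C_1n^{2/3}$ with $C_1$ so large that this is false. By \eqref{AN}, for large $n$ and $x\in G$,
\[
\mu\le\mu_0+1\ \text{ on }[1+l,\Theta],\qquad\int_{1+l}^\Theta W^2d\theta\le\mu_0+2.
\]

\smallskip\noindent{\bf Step 3.} \emph{The frequency becomes small at most points.} On $G\times[1+l,\Theta]$ we have $D\le\mu\le\mu_0+1$. Hence \eqref{AN} and \eqref{unc} give
\[
\nu(x,\Theta)\le\nu(x,\theta)+C/n\le2D-N+C(W+W^2)+C/n.
\]
We integrate over $G$ and average over $\theta\in[1+l,\Theta]$. Using \eqref{avg}, and $2D-N\ge-N$ on $B\setminus G$, we find
\begin{equation}\label{small}
\int_G\nu(x,\Theta)\,dx\le N\epsilon+C(l^{-1/2}+n^{-1})\le(N+1)\epsilon
\end{equation}
for large $n$.

\smallskip\noindent{\bf Step 4.} \emph{Conclusion.} Let $\mathbb P_x$ have density $(4\pi\sigma)^{-N/2}e^{-|x'-x|^2/4\sigma}$, where $\sigma=\sigma(\Theta)$. For large $n$ we have $\mathbb P_{x'}(B)\ge1/4$ for all $x'\in B$. Thus
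\[
\int_B\mathbb P_x(A)\,dx=\int_A\mathbb P_{x'}(B)\,dx'\ge m/4,
\]
and so $\mathbb P_x(A)\ge p$ on a subset of $B$ of measure at least $m/8$. Its intersection with $G$ has measure at least $m/16$. By \eqref{small}, it contains a point $x$ with $\nu(x,\Theta)\le p/4$.

Let $H=\int v(0)^2d\mathbb P_x=\pi^{-N/2}\|\phi_x(\Theta)\|^2$ and $\bar v=\int v(0)\,d\mathbb P_x$. The spectral gap of $\mathcal H$ gives $\int|v(0)-\bar v|^2d\mathbb P_x\le pH/8$, whence $|\bar v|\ge\frac34\sqrt H$. It follows that
\[
\int_A|v(0)|\,d\mathbb P_x\ge\tfrac34\mathbb P_x(A)\sqrt H-\sqrt{\mathbb P_x(A)\,pH/8}\ge\tfrac p4\sqrt H.
\]
The density of $\mathbb P_x$ is at most $Cn^{N/2}e^{2N\Theta}$, and $\Theta\le Cn^{2/3}$. Now \eqref{nu} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pobs}]
Let $E_t$ denote the time slices of $E$. Choose $B$ and $m$ as in Lemma \ref{Lslice} so that $\mathcal I=\{t:|E_t\cap B|\ge m\}$ has positive measure. We first show that, for $0<t_1<t_2$ with $t_2\in\mathcal I$ and $\tau=t_2-t_1\le1$,
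\begin{equation}\label{interp}
\|\varphi(t_2)\|^2\le e^{C/\tau^5}\|\varphi(t_1)\|\int_{E_{t_2}}|\varphi(x,t_2)|\,dx.
\end{equation}
We may assume $\varphi(t_2)\ne0$. Put $X=\log^+(\|\varphi(t_1)\|/\|\varphi(t_2)\|)$. By \eqref{energy}, and \eqref{AN} for the Dirichlet Laplacian, $\|\nabla\varphi\|^2/\|\varphi\|^2\le C(X+1)/\tau$ on the second half of $[t_1,t_2]$. Hence Lemma \ref{Lslice} applies at $t_2$ with $n=C'(\sqrt{X/\tau}+1/\tau)$ and $C'$ large. Young's inequality gives $Cn^{5/3}\le X+C''\tau^{-5}$, and \eqref{interp} follows.

We finish by the iteration of \cite{PW}. Let $t_*\in(0,S)$ be a density point of $\mathcal I$, and put $s_j=t_*+d\rho^j$ with $\rho^{-5}=3/2$. For small $d>0$, the set $\mathcal I$ fills at least half of the upper half of every interval $(s_{j+1},s_j)$. We integrate \eqref{interp} over those $t_2$, with $t_1=s_{j+1}$, and use \eqref{energy}. This gives
\[
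\|\varphi(s_j)\|^2\le e^{C(3/2)^j}\|\varphi(s_{j+1})\|\int_E|\varphi|\qquad(j\ge0).
\]
Since $\sum_j2^{-j-1}(3/2)^j=2$ and the norms $\|\varphi(s_j)\|$ are bounded, iteration yields $\|\varphi(s_0)\|\le e^{2C}\int_E|\varphi|$. We conclude by \eqref{energy}.
\end{proof}

Time reversal and the Hahn--Banach theorem give the following standard consequence. Let $E\subset\Omega\times(t_1,T)$ have positive measure. There is $C_E$ such that, for all $\|V\|_\infty\le M$ and $z_0\in C_0(\Omega)$, some $h$ satisfies
\begin{equation}\label{null}
z_t-\Delta z=Vz+h1_E,\qquad z(t_1)=z_0,\qquad z(T)=0,\qquad\|h\|_\infty\le C_E\|z_0\|_\infty.
\end{equation}

\section{Main results}

Put $U(x,t,y)=\{u\in\R:a\le g(x,t,y,u)\le b\}$. We use the following hypotheses.
\begin{itemize}
\item[$(H1)$] $y_0\in C_0(\Omega)$ and $-\psi\in\mathcal F$.
\item[$(H2)$] There are a nonempty compact metric space $\mathcal W$ and a function $\gamma(x,t,y,w)$, measurable in $(x,t)$ and continuous in $w$, such that
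\[
U(x,t,y)=\{\gamma(x,t,y,w):w\in\mathcal W\}.
\]
For each $M$ there is $k_M$ such that, on $Q_M$ and for all $w$, we have $|\gamma|\le k_M(1+|y|)$ for all $y$, and $\gamma$ is $k_M$-Lipschitz in $y\in[-M,M]$.
\item[$(H3)$] $L$ is measurable in $(x,t)$, continuous in $(y,u)$ and bounded on bounded sets. The function $\psi_0$ is real-valued on $\mathcal T$.
\end{itemize}

\begin{example}
Let $a<b$, and let $g,g_y,g_u$ be continuous on $\bar\Omega\times[0,\infty)\times\R^2$. Assume that $U$ is nonempty, that $|u|\le k_M(1+|y|)$ for $u\in U$ and $t\le M$, and that $g_u\ne0$ wherever $g\in\{a,b\}$. By the implicit function theorem, $U$ is a union of a fixed number of intervals whose endpoints are locally Lipschitz in $y$. So $(H2)$ holds, with $\mathcal W$ a finite disjoint union of copies of $[0,1]$.

Hypothesis $(H2)$ also covers every constant nonempty compact set $U$. It covers on-off controls on a measurable set $\omega\subset\Omega$ as well, for which $\gamma=w1_\omega(x)$ and $\mathcal W=\{0,1\}$.
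\end{example}

Let $\alpha(x,t,y)=\min U(x,t,y)$ and $\beta(x,t,y)=\max U(x,t,y)$. These functions inherit the measurability and the bounds of $\gamma$.

\begin{definition}
Let $(y,u)$ solve \eqref{P2} on $Q_T$. We call it a \emph{process} if $u\in U(x,t,y)$ a.e., a \emph{relaxed process} if $\alpha(y)\le u\le\beta(y)$ a.e., and a \emph{bang-bang process} if $u\in\{\alpha(y),\beta(y)\}$ a.e.
\end{definition}

\begin{theorem}\label{T1}
Assume $(H1)$ and $(H2)$. For every relaxed process $(\bar y,\bar u)$ on $Q_T$ there are bang-bang processes $(y_n,u_n)$ such that
\[
y_n(T)=\bar y(T)\ \text{ for all }n,\qquad y_n\to\bar y\ \text{ uniformly},\qquad u_n\to\bar u\ \text{ weakly}^*.
\]
In particular, the three kinds of processes reach the same set of states at time $T$. This set is compact in $C_0(\Omega)$.
\end{theorem}

For $\alpha\le u\le\beta$ define
\begin{equation}\label{env}
L^{**}(x,t,y,u)=\min\big\{(1-\lambda)L(x,t,y,u_0)+\lambda L(x,t,y,u_1)\big\}.
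\end{equation}
The minimum is over $\lambda\in[0,1]$ and $u_0,u_1\in U(x,t,y)$ with $(1-\lambda)u_0+\lambda u_1=u$. Since $u$ is scalar, $L^{**}$ is the convex envelope in $u$ of the restriction of $L$ to $U$. Let $J_r$ be the functional \eqref{P1} with $L^{**}$ in place of $L$. The \emph{relaxed problem} $(P_r)$ is to minimize $J_r$ over all relaxed processes that satisfy \eqref{P3}.

As in \cite{KKR}, we extend states by $y(t)=y(T)$ for $t>T$. A feasible triple $(T_*,y_*,u_*)$ is a \emph{strong local solution} if, for some $\epsilon>0$, it is optimal among the feasible triples with $|T-T_*|+\|y-y_*\|_\infty<\epsilon$.

\begin{theorem}\label{T2}
Assume $(H1)$--$(H3)$. For every relaxed process $(\bar y,\bar u)$ on $Q_T$ there are processes $(y_n,u_n)$ such that $y_n(T)=\bar y(T)$, $y_n\to\bar y$ uniformly, and
\[
\int_{Q_T}L(y_n,u_n)\to\int_{Q_T}L^{**}(\bar y,\bar u).
\]
Consequently $\inf(P)=\inf(P_r)$ for every target $\mathcal T$, and every strong local solution of $(P)$ is a strong local solution of $(P_r)$.
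\end{theorem}

For existence we add the usual closedness and coercivity conditions.
\begin{itemize}
\item[$(H4)$] $\mathcal T$ is closed, $(0,y_0)\notin\mathcal T$, and $\psi_0$ is lower semicontinuous. For some $c\in\R$, the feasible triples of $(P_r)$ with $J_r\le c$ form a nonempty set on which $T$ is bounded.
\end{itemize}
For $J=T$ and $\mathcal T=[0,\infty)\times\mathcal S$, this holds whenever $\mathcal S\subset C_0(\Omega)$ is closed, $y_0\notin\mathcal S$, and some relaxed process reaches $\mathcal S$. The set $\mathcal S$ may be a single point.

\begin{theorem}\label{T3}
Assume $(H1)$, $(H2)$, $(H4)$ and $L=0$. Then $(P)$ has an optimal solution that is bang-bang. If moreover $J=T$, $\mathcal T=[0,\infty)\times\mathcal S$, and $\psi,g$ do not depend on $t$, then every optimal solution of $(P)$ or $(P_r)$ is bang-bang.
\end{theorem}

The last theorem admits a nonconvex control cost. It uses a strict form of the condition $\psi_y\ge0$ imposed in \cite{KKR}.
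\begin{itemize}
\item[$(H5)$] For each $M$ there are $c>0$ and $q\ge1$ such that, on $Q_M$,
\[
\psi(y_2)-\psi(y_1)\ge c\,(y_2-y_1)^q\qquad(-M\le y_1\le y_2\le M).
\]
\end{itemize}
Every nonconstant nondecreasing real-analytic function $\psi(y)$ satisfies $(H5)$.

\begin{theorem}\label{T4}
Let $U\subset\R$ be a constant nonempty compact set, and let $L=\ell(u)$ with $\ell$ continuous. Assume $(H1)$ and $(H4)$. If $\psi$ satisfies $(H5)$, or is affine in $y$, then $(P)$ has an optimal solution.
\end{theorem}

The following examples show where these results stop.

\begin{example}[Theorem \ref{T4} needs a condition on $\psi$]
Let $e_1$ be a first Dirichlet eigenfunction with $0<e_1\le1$ in $\Omega$. Let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ on a ball $B$. Put
\[
\varphi=\chi+(1-\chi)e_1,\qquad\bar u=1_B-1,\qquad\psi(x,y)=\frac{\Delta\varphi}{\varphi}\,y+1-\cos y+\bar u(x).
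\]
The coefficient $\Delta\varphi/\varphi$ is bounded. Take $U=\{-1,1\}$, $\ell(u)=u$, $\psi_0=0$, $y_0=0$ and $\mathcal T=\{(1,0)\}$. Testing \eqref{P2} with $\varphi$ shows that every feasible relaxed process satisfies
\[
\int_{Q_1}(u-\bar u)=\int_{Q_1}(1-\varphi)(u-\bar u)+\int_{Q_1}\varphi\,(1-\cos y).
\]
Both integrands on the right are nonnegative, and the second vanishes identically only for $y\equiv0$. Thus $(0,\bar u)$ is the only solution of $(P_r)$. As $\bar u\notin U$ on $B$, Theorem \ref{T2} shows that $(P)$ is feasible and has no solution.
\end{example}

\begin{example}[Smoothness of $g$ cannot replace $(H2)$]
Take $g=(u^2-1)^2+\max(yu,0)^3$, $a=-1$, $b=0$, $\psi=0$ and $y_0=0$. Then $g$ is of class $C^2$, and $(0,0)$ is a relaxed process. A process would satisfy $yu\le0$, hence $y\equiv0$ by the energy identity, and so $u=0\notin U$. There is no process at all.
\end{example}

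\begin{example}[Theorem \ref{T1} fails for systems]
Consider $y_t-\Delta y=u\in\{-1,1\}$ and $v_t-\Delta v=y^2$, with zero initial and boundary data. The relaxed control $u=0$ gives $v(T)=0$. No control with values $\pm1$ does so, because $v(T)=0$ forces $y\equiv0$.
\end{example}

\section{Reduced problem}

Fix $T>0$, $y_0\in C_0(\Omega)$ and $f_0,f_1\in\mathcal F$, and consider the two-mode system \eqref{two}. We first show that any set on which the control has room to move can absorb a small error.

\begin{lemma}\label{Lcorr}
Let $\bar\lambda\in\Lambda_T$, $\bar y=y_{\bar\lambda}$ and $\delta>0$. Let $E\subset\Omega\times(t_1,T)$ have positive measure, and assume
\begin{equation}\label{slack}
\delta\le\bar\lambda\le1-\delta,\qquad|f_1(\bar y)-f_0(\bar y)|\ge\delta\qquad\text{on }E.
\end{equation}
There are $\epsilon,C>0$ such that, for each $z_0\in C_0(\Omega)$ with $\|z_0\|_\infty\le\epsilon$, some $k$ vanishing outside $E$ satisfies $\|k\|_\infty\le C\|z_0\|_\infty\le\delta$, and $\bar\lambda+k$ steers $\bar y(t_1)+z_0$ at time $t_1$ to $\bar y(T)$ at time $T$.
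\end{lemma}

\begin{proof}
Truncate $f_0,f_1$ outside $|y|\le\|\bar y\|_\infty+1$, so that both are $M$-Lipschitz. Put $f=(1-\bar\lambda)f_0+\bar\lambda f_1$. We work on $\Omega\times(t_1,T)$.

Let $\mathcal V=\{V:\|V\|_\infty\le M\}$, with the weak$^*$ topology. For $V\in\mathcal V$ let $Z(V)$ be the set of all $z$ that satisfy \eqref{null} for some $h$. It is nonempty and convex. By the maximum principle, its elements satisfy $\|z\|_\infty\le C\|z_0\|_\infty$. Hence, for a suitable $C'$, every $Z(V)$ lies in the set
\[
\mathcal Z=\{z:\ z(t_1)=z_0,\ z|_\Gamma=0,\ \|z_t-\Delta z\|_\infty\le C'\|z_0\|_\infty\},
\]
which is convex and compact in the supremum norm. For $z\in\mathcal Z$ the set
\[
\Pi(z)=\{V\in\mathcal V:Vz=f(\bar y+z)-f(\bar y)\}
\]
is nonempty and convex.

The map $(V,z)\mapsto\Pi(z)\times Z(V)$ has closed graph, since the product of a weakly$^*$ convergent and a uniformly convergent sequence converges weakly$^*$. By the Kakutani--Fan--Glicksberg theorem it has a fixed point. Thus
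\[
z_t-\Delta z=f(\bar y+z)-f(\bar y)+h1_E,\qquad z(t_1)=z_0,\qquad z(T)=0,
\]
with $\|z\|_\infty+\|h\|_\infty\le C\|z_0\|_\infty$. For small $\epsilon$ the truncation is inactive, and $|(f_1-f_0)(\bar y+z)|\ge\delta/2$ on $E$. We take $k=h/(f_1-f_0)(\bar y+z)$ on $E$.
\end{proof}

\begin{proposition}\label{Pbaire}
Let $\zeta\in C_0(\Omega)$ be such that $\Phi=\{\lambda\in\Lambda_T:y_\lambda(T)=\zeta\}$ is nonempty. Then the elements of $\Phi$ with values in $\{0,1\}$ form a dense $G_\delta$ subset of $\Phi$.
\end{proposition}

\begin{proof}
By Lemma \ref{Lstate}, $\Phi$ is compact and metrizable. The functional
\[
I(\lambda)=\int_{Q_T}\lambda(1-\lambda)\ge0
\]
is weakly$^*$ upper semicontinuous. So $\{I=0\}$ is a $G_\delta$ set and, by Baire's theorem, the continuity points of $I|_\Phi$ are dense in $\Phi$. It suffices to show that $I$ vanishes at each of them.

Let $\bar\lambda\in\Phi$ with $I(\bar\lambda)>0$, and put $\bar y=y_{\bar\lambda}$. There are $\delta>0$ and a set $E$ of positive measure on which $\delta\le\bar\lambda\le1-\delta$, and on which either $f_0(\bar y)=f_1(\bar y)$ or \eqref{slack} holds. Choose $t_1$ so that $E_1=E\cap\{t<t_1\}$ and $E_2=E\cap\{t>t_1\}$ both have positive measure. The controls
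\[
\lambda_n=\bar\lambda+\delta1_{E_1}\sin(nt)
\]
belong to $\Lambda_T$ and converge weakly$^*$ to $\bar\lambda$.

In the first case $y_{\lambda_n}=\bar y$, and we put $k_n=0$. In the second case $y_{\lambda_n}(t_1)\to\bar y(t_1)$ uniformly. For large $n$, Lemma \ref{Lcorr} then gives $k_n$, vanishing outside $E_2$, with $\|k_n\|_\infty\to0$ and $\lambda_n+k_n\in\Phi$. In both cases $\lambda_n+k_n\to\bar\lambda$ in $\Phi$, while
\[
I(\lambda_n+k_n)\to I(\bar\lambda)-\tfrac12\delta^2|E_1|.
\]
Hence $I|_\Phi$ is discontinuous at $\bar\lambda$.
\end{proof}

The next lemma provides the perturbations needed for Theorem \ref{T4}. Their effect near one point is bounded below by a fixed power of $r$. Their effect elsewhere is smaller than every power of $r$.

\begin{lemma}\label{Lloc}
Assume $(H1)$, and let $(\bar y,\bar u)$ solve \eqref{P2} on $Q_{t_1}$. Let $E\subset Q_{t_1}$ have positive measure, $\delta>0$ and $\varepsilon\in\{-1,1\}$. There are $\chi\in C_c^\infty(Q_{t_1})$ with $0\le\chi\le1$, a constant $c>0$, and, for all small $r>0$, functions $h_r$ vanishing outside $E$ with $|h_r|\le\delta$, that have the following properties. The state $\bar y+z_r$ of $\bar u+h_r$ satisfies
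\begin{equation}\label{loc1}
0\le\varepsilon z_r\le1,\qquad\int\chi|z_r|\ge c\,r^{N+4},
\end{equation}
and, for every $m$, as $r\to0$,
\begin{equation}\label{loc2}
\|z_r(t_1)\|_\infty=O(r^m),\qquad\int h_r=\int\chi\,[\psi(\bar y+z_r)-\psi(\bar y)]+O(r^m).
\end{equation}
\end{lemma}

\begin{proof}
We use the metric $\max(|x-x'|,|t-t'|^{1/2})$. Let $P_\rho$ be the ball of radius $\rho$ about a density point of $E$ in $Q_{t_1}$. Fix $\rho_0$ with $\bar P_{\rho_0}\subset Q_{t_1}$, replace $E$ by $E\cap P_{\rho_0}$, and choose $\chi=1$ on $P_{\rho_0}$. Truncate $\psi$ outside $|y|\le\|\bar y\|_\infty+1$, so that it is $M$-Lipschitz. Put $\delta'=\delta/(1+2e^{Mt_1})$, and let $z=z_r$ solve
\begin{equation}\label{feedback}
z_t-\Delta z+\psi(\bar y+z)-\psi(\bar y)=h_r:=1_E\big(\varepsilon\delta'1_{P_r}-r^{-2}z\big)
\end{equation}
with zero initial and boundary data. The function $v=\varepsilon e^{-Mt}z$ satisfies
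\[
v_t-\Delta v+(d+r^{-2}1_E)v=\delta'e^{-Mt}1_{E\cap P_r}
\]
for some bounded $d\ge0$. The source acts for a time $2r^2$, so $0\le v\le2\delta'r^2$. Hence $|h_r|\le\delta$, and for small $r$ we have $0\le\varepsilon z\le1$ and the truncation is inactive.

Let $\omega(\rho)$ be the supremum of $v$ on $\bar Q_{t_1}\setminus P_\rho$, and let $r\le\rho\le\rho_0/3$. Outside $P_r$,
\begin{equation}\label{sub}
v_t-\Delta v+r^{-2}1_Ev\le0.
\end{equation}
By the maximum principle, $\omega(2\rho)$ is attained at a point of $\partial P_{2\rho}$. The ball of radius $\rho$ about this point lies in $P_{3\rho}\setminus P_\rho$. Let $P'$ be the concentric ball of radius $\rho/2$. We test \eqref{sub} with a cutoff function that is supported in the larger ball and equals $1$ on $P'$. This gives
\[
\int_{E\cap P'}v\le Cr^2\rho^N\omega(\rho).
\]
Also $\int_{P'\setminus E}v\le|P_{3\rho}\setminus E|\,\omega(\rho)$. The mean value inequality for nonnegative subsolutions of the heat equation now yields
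\[
\omega(2\rho)\le C\rho^{-N-2}\int_{P'}v\le C\Big(\frac{r^2}{\rho^2}+\frac{|P_{3\rho}\setminus E|}{\rho^{N+2}}\Big)\omega(\rho).
\]
Given $m$, the density property provides $K_m\ge1$ and $\rho_m\le\rho_0/3$, independent of $r$, such that $\omega(2\rho)\le2^{-m}\omega(\rho)$ for $K_mr\le\rho\le\rho_m$. Iteration gives $\omega(\rho_0)=O(r^m)$.

This proves the first assertion of \eqref{loc2}. The second follows by testing \eqref{feedback} with $\chi$, since $\chi h_r=h_r$ and the derivatives of $\chi$ vanish on $P_{\rho_0}$. Finally,
\[
\delta'|E\cap P_r|=\varepsilon\int h_r+r^{-2}\int_E|z|\le(M+r^{-2})\int\chi|z|+O(r^m).
\]
The left side is at least a constant times $r^{N+2}$. Taking $m>N+2$ gives \eqref{loc1}.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{T1}}

The functions $f_0=\alpha-\psi$ and $f_1=\beta-\psi$ belong to $\mathcal F$. The relaxed processes are exactly the pairs
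\begin{equation}\label{param}
y=y_\lambda,\qquad u=(1-\lambda)\alpha(y_\lambda)+\lambda\beta(y_\lambda),\qquad\lambda\in\Lambda_T.
\end{equation}
Let $\bar\lambda$ represent $(\bar y,\bar u)$. Proposition \ref{Pbaire} gives controls $\lambda_n\to\bar\lambda$ with values in $\{0,1\}$ and $y_{\lambda_n}(T)=\bar y(T)$. The corresponding processes are bang-bang, and they converge as claimed by Lemma \ref{Lstate}. The reachable set is compact because it is a continuous image of $\Lambda_T$. \qed

\subsection{Proof of Theorem \ref{T2}}

Apply the measurable maximum theorem \cite[Theorem 18.19]{AliB} on the compact space $\mathcal W^2\times[0,1]$. It gives measurable functions $w_0,w_1,\bar\lambda$ such that $\bar\lambda$ and $u_i=\gamma(\bar y,w_i)$ attain the minimum \eqref{env} for $(\bar y,\bar u)$ a.e. Put
\[
\gamma_i(x,t,y)=\gamma(x,t,y,w_i(x,t)),\qquad f_i=\gamma_i-\psi.
\]
Then $\bar y=y_{\bar\lambda}$. Take $\lambda_n\to\bar\lambda$ with values in $\{0,1\}$ from Proposition \ref{Pbaire}, and put
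\[
y_n=y_{\lambda_n},\qquad u_n=(1-\lambda_n)\gamma_0(y_n)+\lambda_n\gamma_1(y_n).
\]
Each $(y_n,u_n)$ is a process with final state $\bar y(T)$, and $y_n\to\bar y$ uniformly. Moreover,
\[
L(y_n,u_n)=(1-\lambda_n)L(y_n,\gamma_0(y_n))+\lambda_nL(y_n,\gamma_1(y_n)).
\]
By dominated convergence, $L(y_n,\gamma_i(y_n))\to L(\bar y,\gamma_i(\bar y))$ in $L^1(Q_T)$. The convergence of the costs follows.

Since the final time and the final state are unchanged, we obtain $\inf(P)\le\inf(P_r)$. The reverse inequality holds because $L^{**}\le L$ on $U$. Let now $(T_*,y_*,u_*)$ be a strong local solution of $(P)$ with radius $\epsilon$. For a relaxed feasible triple $(T,\bar y,\bar u)$ at distance less than $\epsilon$,
\[
J_r(T,\bar y,\bar u)=\lim_nJ(T,y_n,u_n)\ge J(T_*,y_*,u_*)\ge J_r(T_*,y_*,u_*).
\]
This is the last assertion. \qed

\subsection{Proof of Theorem \ref{T3}}

Take a minimizing sequence of $(P_r)$ with final times $T_n\le\bar T$. Write it in the form \eqref{param}, and extend $\lambda_n$ by zero to $Q_{\bar T}$. Along a subsequence, $T_n\to T$ and $\lambda_n\to\lambda$. By Lemma \ref{Lstate}, $y_{\lambda_n}(T_n)\to y_\lambda(T)$ uniformly. By $(H4)$ we have $T>0$, and the limit solves $(P_r)$. Theorem \ref{T1} gives a bang-bang process with the same final time and final state. It solves $(P)$.

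For the second assertion we use the time shift of Mizel and Seidman \cite{MS}. The two problems have the same minimal time, so it suffices to consider a solution $(T,\bar y,\bar u)$ of $(P_r)$, represented by $\bar\lambda$. If it is not bang-bang, then \eqref{slack} holds on a set $E\subset\Omega\times(t_1,T)$ of positive measure, for some $t_1,\delta>0$.

Start from $y_0$ at a small time $s>0$, and apply $\bar\lambda$ on $(s,t_1)$. The resulting state differs from $\bar y(t_1)$ by at most $C\|\bar y(s)-y_0\|_\infty$, which tends to $0$ with $s$. By Lemma \ref{Lcorr} we can reach $\bar y(T)$ at time $T$. As the data do not depend on $t$, the target is reachable in time $T-s$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{T4}}

Here $\alpha,\beta$ are constants, and we may assume $\alpha<\beta$. The envelope $\ell^{**}$ is convex and continuous on $[\alpha,\beta]$, so its integral is weakly$^*$ lower semicontinuous. The preceding compactness argument therefore gives a solution $(T,\bar y,\bar u)$ of $(P_r)$. It suffices to find such a solution whose control takes values in
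\[
U_0=\{u\in U:\ell(u)=\ell^{**}(u)\}.
\]
The set $U_0$ is closed and contains $\alpha$ and $\beta$. Its complement in $[\alpha,\beta]$ is a countable union of open intervals, which we call \emph{gaps}. By \eqref{env}, $\ell^{**}$ is affine on each gap.

If $\bar u$ lies in a gap $(u_1,u_2)$ on a set of positive measure, we can choose $\delta>0$, a time $t_1$, and sets of positive measure
\begin{equation}\label{E12}
E_1\subset Q_{t_1},\qquad E_2\subset\Omega\times(t_1,T),\qquad u_1+\delta\le\bar u\le u_2-\delta\ \text{ on }E_1\cup E_2.
\end{equation}
We apply Lemma \ref{Lcorr} with $f_0=\alpha-\psi$ and $f_1=\beta-\psi$, and express its corrections in terms of $u$. We first assume $(H5)$.

\smallskip\noindent{\bf Step 1.} \emph{The control $\bar u$ avoids every gap of nonzero slope.} Suppose that \eqref{E12} holds for a gap of slope $\varsigma\ne0$. Apply Lemma \ref{Lloc} on $E_1$ with $\varepsilon=-\operatorname{sign}\varsigma$. By \eqref{loc2} and Lemma \ref{Lcorr}, a correction $k_r$ on $E_2$, with $\|k_r\|_\infty=O(r^m)$, restores the final state. For small $r$, the control $\bar u+h_r+k_r$ stays in $[u_1,u_2]$ wherever it differs from $\bar u$. By \eqref{loc2}, $(H5)$, Jensen's inequality and \eqref{loc1}, the change of cost is
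\begin{align*}
\varsigma\int(h_r+k_r)&=\varsigma\int\chi\,[\psi(\bar y+z_r)-\psi(\bar y)]+O(r^m)\\
&\le-c|\varsigma|\int\chi|z_r|^q+O(r^m)\le-c'r^{q(N+4)}+O(r^m).
\end{align*}
This is negative for $m>q(N+4)$ and small $r$, which contradicts optimality.

\smallskip\noindent{\bf Step 2.} \emph{Gaps of slope zero.} Let $[v_0,v_1]$ be the set of minimizers of $\ell^{**}$. It contains every gap of slope zero. Its endpoints belong to $U_0$, since a gap containing a minimizer has slope zero. Put $E=\{v_0<\bar u<v_1\}$. By Step 1, $\bar u\in U_0$ a.e.\ outside $E$, so we may assume $|E|>0$. Let $t_*$ be the essential supremum of $t$ on $E$. We claim that
\begin{equation}\label{flat}
\bar u\in[v_0,v_1]\quad\text{a.e. in }Q_{t_*}.
\end{equation}
Otherwise \eqref{flat} fails on a subset of $Q_{t_1}$ of positive measure, for some $t_1<t_*$. On $Q_{t_1}$ replace $\bar u$ by $(1-s)\bar u+sv_0$, with $s>0$ small. By convexity the cost strictly decreases, and the state at time $t_1$ changes by $o(1)$ as $s\to0$. For some $\delta>0$ the set
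\[
\{t>t_1,\ v_0+\delta\le\bar u\le v_1-\delta\}
\]
has positive measure. Lemma \ref{Lcorr} restores the final state by a small correction on this set, and the correction costs nothing. This contradiction proves \eqref{flat}.

Now apply Proposition \ref{Pbaire} on $Q_{t_*}$ with $f_i=v_i-\psi$. We obtain a control with values in $\{v_0,v_1\}$ that reaches $\bar y(t_*)$ at the same cost as $\bar u$. Continued by $\bar u$ after $t_*$, it is optimal and takes values in $U_0$.

\smallskip\noindent{\bf Step 3.} \emph{The affine case.} Let $\psi$ be affine in $y$. The optimal relaxed controls with final time $T$ and final state $\bar y(T)$ form a convex weakly$^*$ compact set. We take $\bar u$ to be an extreme point of this set.

Suppose that \eqref{E12} holds for some gap. Choose two small linearly independent bounded perturbations on $E_1$, and correct each on $E_2$ by Lemma \ref{Lcorr}. A nonzero linear combination $h$ of the corrected perturbations satisfies $\int h=0$ and $|h|\le\delta$. By linearity, both $\bar u+h$ and $\bar u-h$ reach $\bar y(T)$, and both have the same cost as $\bar u$. This contradicts extremality. Hence $\bar u\in U_0$ a.e., and the proof is complete. \qed

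\end{document}
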